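\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Lgk}{{\sf L}}
\newcommand{\Sfive}{{\sf S5}}
\newcommand{\prp}[1]{{\sf #1}}
\newcommand{\Var}{\textup{\texttt{Var}}}
\newcommand{\Lit}{\textup{\texttt{Lit}}}
\newcommand{\Ag}{\textup{\texttt{Ag}}}
\newcommand{\fd}{\mathit{fd}}
\newcommand{\triv}[1]{\mathsf{triv}_{#1}}
\newcommand{\inc}[1]{\mathsf{inc}_{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Agent Interpolation above Multi-Agent S5}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine all normal extensions of $n$-agent S5 that have Lyndon interpolation when agents count as part of the common language. Exactly $2^n$ consistent extensions do: those obtained by adding $p\to\Box_a p$ for the agents $a$ in some set. No form of Kripke completeness is assumed. The main step is to show that a proper extension with ordinary Lyndon interpolation must contain $p\to\Box_a p$ for some $a$ or $\Box_b p\to\Box_a p$ for some $a\ne b$. For two agents, exactly seven consistent extensions have ordinary Lyndon interpolation. By contrast, for $n\ge3$, continuum many extensions have Craig interpolation for atoms and agents. Finally, we prove Lyndon interpolation with common agents for S5 with distributed knowledge, and its deductive version both for that logic and for the $2^n$ extensions above.

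\keywords{multi-agent systems \and interpolation \and modal logic}
\end{abstract}

\section{Introduction}
\label{sect:intro}

An interpolation theorem for one logic does not tell us how easily the property is lost. This matters in epistemic logic, where $\Sfive_n$ is often only a starting point, to which one adds axioms describing how the knowledge of different agents is related. The complete answer is a list of all extensions with the property. For one transitive modality such lists go back to Maksimova~\cite{GabbayM05}, and the list for the Craig interpolation property (\prp{CIP}) above {\sf S4} was recently completed~\cite{SantschiV26}. Her results show that the only consistent extensions of $\Sfive_1$ with the Lyndon interpolation property (\prp{LIP}) are $\Sfive_1$ itself and the trivial logic~\cite{Maksimova82,GabbayM05}. With two agents the situation is different in kind: modalities can alternate without bound, and an extension cannot be assumed to be determined by its Kripke frames.

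B\'{\i}lkov\'a, Fussner, and Kuznets~\cite{BilkovaFK25} proved that $\Sfive_n$ has the agent Lyndon interpolation property (\prp{ALIP}), in which the interpolant may use only common agents. Lyon~\cite{Lyon26} extended this to all grammar logics with converses that have no axioms relating different agents. The Craig version for canonical logics with non-interacting universal Horn conditions is due to Marx~\cite{Marx99}. In the other direction, particular interaction axioms are known to destroy agent interpolation~\cite{Marx99,Lyon26} or the \prp{CIP}~\cite{MarxA98}. Our goal is to replace these sufficient conditions and counterexamples, above $\Sfive_n$, by an equivalence that covers \emph{every} normal extension. We show that a consistent extension has the \prp{ALIP} iff it is obtained by adding $p\to\Box_a p$ for the agents $a$ in some set (Theorem~\ref{th:class}). Even the \prp{LIP} fails for every proper extension that contains neither such an axiom nor an inclusion axiom $\Box_b p\to\Box_a p$ (Theorem~\ref{th:gap}). For two agents, though not for more, we also give the full list of extensions with the \prp{LIP}. In addition, we answer positively the questions on distributed knowledge and on deductive interpolation left open in~\cite{BilkovaFK25}.

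The cross-sequents of~\cite{BilkovaFK25} are trees of clusters, and interpolation is derived there from this shape. Our main argument runs in the opposite direction. From the \prp{LIP} and the absence of the two kinds of axioms above, we derive that the logic has a descriptive frame one of whose connected parts is a tree of infinite clusters. Such a frame refutes every non-theorem of $\Sfive_n$.

\section{Preliminaries}
\label{sect:prelim}

Let $A$ be a set of $n\ge1$ agents. As in~\cite{BilkovaFK25}, formulas are in negation normal form: they are built from $\bot$, $\top$, and literals $p$, $\neg p$ by $\wedge$, $\vee$, $\Box_a$, and $\Diamond_a$, with $\neg\phi$ and $\phi\to\psi$ defined by duality. We write $\Var(\phi)$, $\Lit(\phi)$, and $\Ag(\phi)$ for the atoms, literals, and agents of $\phi$, and $\fd(\phi)$ for its modal depth. An occurrence of $\neg p$ does not count as one of the literal $p$. We put $\Box\phi:=\bigwedge_{a}\Box_a\phi$ and $\Diamond\phi:=\bigvee_a\Diamond_a\phi$.

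An \emph{epistemic model} is a Kripke model in which each $R_a$ is an equivalence relation. The class $[u]_a$ of $u$ is its \emph{$a$-cluster}. The logic $\Sfive_n$ of these models has the finite model property~\cite{FaginHMV95,BilkovaFK25}. By a \emph{logic} we mean a set $\Lgk\supseteq\Sfive_n$ closed under modus ponens, necessitation, and substitution. We freely add new atoms, extending $\Lgk$ by substitution instances; this does not affect interpolation. For agents $a\ne b$, let
\[
\triv a:=p\to\Box_a p,\qquad\qquad \inc{ab}:=\Box_b p\to\Box_a p .
\]
These say that $R_a$ is the identity and that $R_a\subseteq R_b$. For $B\subseteq A$, let $\Sfive_n^B$ be the least logic containing $\triv a$ for all $a\in B$.

\begin{definition}[Interpolation properties]
An \emph{interpolant} of $\phi\to\psi\in\Lgk$ is a formula $\delta$ with $\phi\to\delta\in\Lgk$ and $\delta\to\psi\in\Lgk$. The logic has the \prp{CIP} iff there is always one with $\Var(\delta)\subseteq\Var(\phi)\cap\Var(\psi)$, and the \prp{LIP} iff there is always one with $\Lit(\delta)\subseteq\Lit(\phi)\cap\Lit(\psi)$. Requiring also $\Ag(\delta)\subseteq\Ag(\phi)\cap\Ag(\psi)$ gives the \prp{ACIP} and the \prp{ALIP} respectively.
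\end{definition}

We use the duality between modal algebras and descriptive frames~\cite[Ch.~5]{BlackburnRV01}. For a set $X$ of points, $\Diamond_aX$ is the union of the $a$-clusters that meet $X$, and $\Box_aX$ is the union of those contained in $X$. The value of a formula $\theta(p,\vec q\,)$ on sets $X,\vec U$ is written $\theta(X,\vec U)$.

\begin{definition}[Spaces]
An \emph{$\Lgk$-space} is a descriptive frame for $\Lgk$, i.e., a Stone space $F$ with closed equivalence relations $R_a$ such that each $\Diamond_a$ preserves clopen sets and $\Lgk$ is true everywhere under every clopen valuation. A formula is \emph{satisfiable at $x$} iff some clopen valuation makes it true at $x$. A \emph{morphism} is a continuous map that sends every $a$-cluster onto an $a$-cluster, for each~$a$. A \emph{cover} of a pointed $\Lgk$-space $(F,x)$ is a pointed $\Lgk$-space $(K,k)$ with a morphism $f\colon K\to F$, not necessarily onto, such that $f(k)=x$.
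\end{definition}

The maximal $\Lgk$-consistent sets form an $\Lgk$-space. Hence a set of formulas is $\Lgk$-consistent iff it is true at some point of an $\Lgk$-space under a clopen valuation. Preimages under morphisms commute with all connectives. We also need the following standard consequence of Esakia's lemma. Suppose that $\neg p$ does not occur in $\theta(p,\vec q\,)$, that $X$ is closed, $\vec U$ are clopen, and $O$ is open. Then $\theta(X,\vec U)$ is closed, and
\begin{equation}
\label{eq:esakia}
\theta(X,\vec U)\subseteq O\quad\Longrightarrow\quad\theta(N,\vec U)\subseteq O\text{ for some clopen }N\supseteq X .
\end{equation}

A set $X$ is \emph{$a$-saturated} iff $\Diamond_aX=X$. It is \emph{$a$-thin} iff it contains no $a$-cluster, and \emph{thin} iff it is $a$-thin for all $a$. By~\eqref{eq:esakia}, a closed thin set has a thin clopen neighbourhood. The \emph{component} of $x$ consists of the points reachable from $x$ in finitely many steps along the relations $R_a$. A \emph{bisimulation} is a relation that satisfies the back and forth conditions for each $R_a$; no condition on atoms is imposed.

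\section{Generic Spaces}
\label{sect:generic}

Throughout this section, $\Lgk$ is a consistent logic with the \prp{LIP}. Dvorkin~\cite{Dvorkin26} characterized the \prp{LIP} for normal logics by the amalgamation of closed bisimulations. Our first lemma is a pointed multi-agent form of one direction of his result. We include the proof for completeness.

\begin{lemma}[Amalgamation]
\label{lem:amalg}
Let $(F,x)$ and $(G,y)$ be pointed $\Lgk$-spaces, and let $S=\bigcup_{i=1}^mU_i\times V_i$ for clopen $U_i\subseteq F$ and $V_i\subseteq G$. Suppose that some bisimulation $Z\subseteq F\times G$ contains $(x,y)$ and is disjoint from $S$. Then there is a \emph{common cover avoiding $S$}: there are covers $f\colon(K,k)\to(F,x)$ and $g\colon(K,k)\to(G,y)$ with $(f(z),g(z))\notin S$ for all $z\in K$.
\end{lemma}
\begin{proof}
Take distinct atoms $p_1,\dots,p_m$, $q_U$ for clopen $U\subseteq F$, and $r_V$ for clopen $V\subseteq G$. In $F$, interpret $q_U$ by $U$ and $p_i$ by $U_i$. In $G$, interpret $r_V$ by $V$ and $p_i$ by $G\setminus V_i$. Let $\Gamma$ consist of the formulas in the atoms $q_U$ that are true at $x$ and all formulas $\Box^l(q_{U_i}\to p_i)$. Let $\Delta$ consist of the formulas in the atoms $r_V$ that are true at $y$ and all formulas $\Box^l(r_{V_i}\to\neg p_i)$. Then $\Gamma$ is true at $x$ and $\Delta$ is true at $y$.

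If $\Gamma\cup\Delta$ is inconsistent, then $\phi\to\neg\chi\in\Lgk$ for conjunctions $\phi$ from $\Gamma$ and $\chi$ from $\Delta$. A Lyndon interpolant $\delta$ has no literals other than $p_1,\dots,p_m$. It is true at $x$ and false at $y$. But $Z\cap S=\varnothing$ means that $Z$ preserves each $p_i$ from left to right. Being a bisimulation, $Z$ then preserves $\delta$, a contradiction.

So let $k\supseteq\Gamma\cup\Delta$ be maximal consistent. Let $K$ consist of the maximal consistent sets that contain every $\theta$ such that $\Box^l\theta\in k$ for all $l$. This is a closed generated subframe of the canonical space, hence an $\Lgk$-space. Every formula in the atoms $q_U$ that is true throughout $F$ belongs to all $z\in K$. Therefore $U\mapsto\{z\in K\mid q_U\in z\}$ is a homomorphism of modal algebras. Its dual is a morphism $f$ with $f(z)\in U$ iff $q_U\in z$. In particular, $f(k)=x$. We obtain $g$ in the same way. If $(f(z),g(z))\in U_i\times V_i$, then $z$ contains both $p_i$ and $\neg p_i$, which is impossible.\qed
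\end{proof}

\begin{corollary}[Avoiding thin sets]
\label{cor:thin}
In the notation of Lemma~\ref{lem:amalg}, suppose that the $U_i$ are pairwise disjoint, that $\bigcup_iU_i$ and each $V_i$ are thin, and that $(x,y)\notin S$. Then there is a common cover avoiding $S$. In particular, for $m=0$, any two pointed $\Lgk$-spaces have a common cover.
\end{corollary}
\begin{proof}
For all $u$ and $v$, the sets $\{v'\mid(u,v')\in S\}$ and $\{u'\mid(u',v)\in S\}$ are thin. Thus a step on either side can always be answered so as to stay outside $S$, i.e., the complement of $S$ is a bisimulation.\qed
\end{proof}

We have little control over a common cover, which may contain many unwanted points and edges. We therefore work in a space that passing to a cover cannot improve.

\begin{definition}[Generic space]
A pointed $\Lgk$-space $(F,x)$ is \emph{generic} iff the following holds for every cover $f\colon(K,k)\to(F,x)$, every formula $\theta(\vec p,\vec q\,)$, and all clopen sets $\vec U$ of $F$. If $k\in\theta(\vec V,f^{-1}\vec U)$ for some clopen sets $\vec V$ of $K$, then $x\in\theta(\vec W,\vec U)$ for some clopen sets $\vec W$ of $F$.
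\end{definition}

\begin{lemma}[Existence]
\label{lem:generic}
There is a generic $\Lgk$-space $(F,x)$. Moreover:
\begin{enumerate}
\item\label{g:sat} every $\Lgk$-consistent formula is satisfiable at $x$;
\item\label{g:neg} if $\neg p$ does not occur in $\theta(p,\vec q\,)$, the sets $\vec U$ are clopen, and $k\notin\theta(\{k\},f^{-1}\vec U)$ for some cover $f\colon(K,k)\to(F,x)$, then $x\notin\theta(\{x\},\vec U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The modal algebras for $\Lgk$ equipped with a predicate for an ultrafilter are the models of a consistent universal theory. Every such theory has an existentially closed model~\cite[Sect.~8.2]{Hodges93}. Let $(F,x)$ be its dual. Given a cover, the map $U\mapsto(f^{-1}U,U)$ embeds this model into the product of the clopen algebras of $K$ and $F$, with the ultrafilter $\{(V,U)\mid k\in V\}$. The statement that the value of $\theta$ lies in the ultrafilter for some choice of $\vec p$ is existential with parameters $\vec U$. Hence it descends along the embedding, and $(F,x)$ is generic.

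A consistent formula is satisfiable at some $(G,y)$, hence at a common cover of $(F,x)$ and $(G,y)$, hence at $x$. This proves~\ref{g:sat}. For~\ref{g:neg}, by~\eqref{eq:esakia} some clopen value of $p$ makes $p\wedge\neg\theta$ true at $k$. The same then holds at $x$, and $\theta$ is monotone in~$p$.\qed
\end{proof}

Fix a generic $(F,x)$. Call $X\subseteq F$ \emph{definable} iff $X=\xi(\{x\})$ for a formula $\xi(p)$ with $\Lit(\xi)\subseteq\{p\}$. The definable sets are closed under $\cap$, $\cup$, $\Diamond_a$, and $\Box_a$. The next lemma will supply the thin sets required by Corollary~\ref{cor:thin}.

\begin{lemma}[Definable sets]
\label{lem:definable}
Every non-empty definable subset of a cluster $[x]_a$ contains $x$.
\end{lemma}
\begin{proof}
Suppose not. For a counterexample $X$, let $E(X)$ be the set of agents $e$ such that $X\subseteq\Diamond_eY$ for some definable $Y$ disjoint from $X$. Choose a counterexample $X=\xi(\{x\})$ with $E:=E(X)$ maximal. Let $\mathcal D$ be the family of definable sets disjoint from $X$.

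If $Y\in\mathcal D$ and $d\notin E$, then $\Diamond_dY\in\mathcal D$. Otherwise $X':=X\cap\Diamond_dY$ would be a counterexample with $E(X')\supseteq E\cup\{d\}$. Put
\[
\xi_0:=\xi,\qquad\xi_{i+1}:=\xi_i\vee\bigvee_{d\notin E}\Diamond_d\xi_i,\qquad X_i:=\xi_i(\{x\}).
\]
Since the relations are symmetric, the closure property just proved shows that every member of $\mathcal D$ is disjoint from every $X_i$. In particular, $x\notin X_i$. If $e\in E$, then each point of $X$ has an $R_e$-neighbour in a member of $\mathcal D$, hence outside $X_i$. Thus $\Box_eX_i\in\mathcal D$. As $\Box_eX_i\subseteq X_i$, it follows that $\Box_eX_i=\varnothing$.

Consequently, the formulas
\[
p,\qquad\neg\xi_i,\qquad\neg\Diamond^l\Box_e\xi_i\qquad\qquad(i,l\ge0,\ e\in E)
\]
are true at $x$ when $p$ is interpreted by $\{x\}$. By~\eqref{eq:esakia}, any finitely many of them are true at $x$ for some clopen value of $p$. So they form a consistent set, and all of them are true at a point $y$ of an $\Lgk$-space $G$ for a single clopen value $P$ of~$p$.

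Let $C$ be the component of $y$ and $O:=\bigcup_i\xi_i(P)$. Then $y\notin O$, and $O$ is $d$-saturated for $d\notin E$. For $e\in E$, no $e$-cluster in $C$ is contained in $O$, since by compactness it would be contained in some $\xi_i(P)$. It follows that $Z:=(C\times C)\setminus(O\times O)$ is a bisimulation: a $d$-step with $d\notin E$ is answered by staying put, and an $e$-step with $e\in E$ by moving to a point outside $O$.

Lemma~\ref{lem:amalg} gives covers $f,g\colon(K,k)\to(G,y)$ avoiding $\xi(P)\times\xi(P)$. For $Q:=f^{-1}P\cap g^{-1}P$ we have $k\in Q$ and $\xi(Q)\subseteq f^{-1}\xi(P)\cap g^{-1}\xi(P)=\varnothing$. Hence $p\wedge\neg\Diamond_a\xi$ is consistent, and therefore satisfiable at $x$. By monotonicity, $X\cap[x]_a=\varnothing$, a contradiction.\qed
\end{proof}

\section{Lyndon Interpolation above $\Sfive_n$}
\label{sect:lyndon}

In Lemmas~\ref{lem:small}--\ref{lem:real}, we assume that $\Lgk$ has the \prp{LIP} and contains none of the formulas $\triv a$ and $\inc{ab}$, and that $(F,x)$ is a generic $\Lgk$-space. The negations of these formulas are satisfiable at $x$, so
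\begin{equation}
\label{eq:proper}
[x]_a\ne\{x\}\text{ for all }a,\qquad\qquad[x]_a\nsubseteq[x]_b\text{ for all }a\ne b .
\end{equation}
Call a clopen neighbourhood $N$ of $x$ \emph{small} iff $\Diamond_aN$ is $b$-thin for all $a\ne b$.

\begin{lemma}[Small neighbourhoods]
\label{lem:small}
Every neighbourhood of $x$ contains a small one. If $N$ is small and $N\subseteq\Diamond_aN'$, then $\Diamond_aN\setminus N'$ is thin.
\end{lemma}
\begin{proof}
For $a\ne b$, the definable set $\Box_b\Diamond_a\{x\}\subseteq[x]_a$ omits $x$ by~\eqref{eq:proper}. It is therefore empty by Lemma~\ref{lem:definable}, and the first claim follows from~\eqref{eq:esakia}. For the second, $\Diamond_aN\setminus N'$ is $b$-thin for $b\ne a$ because $N$ is small. It is $a$-thin because every $a$-cluster that meets $N$ also meets $N'$.\qed
\end{proof}

\begin{lemma}[Infinite clusters]
\label{lem:infinite}
Every cluster in the component of $x$ is infinite.
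\end{lemma}
\begin{proof}
For an agent $a$ and a small $N$, apply Corollary~\ref{cor:thin} with $U_1=V_1=\Diamond_aN\setminus N$. We obtain covers $f,g\colon(K,k)\to(F,x)$ such that
\begin{equation}
\label{eq:cross}
f(z)\in N\text{ or }g(z)\in N\qquad\text{for all }z\in[k]_a .
\end{equation}
Note also that the formula
\[
\beta_{a,r}:=\bigwedge_{i=1}^r\Diamond_a\Bigl(p_i\wedge\bigwedge_{j\ne i}\neg p_j\Bigr)
\]
is satisfiable at a point iff its $a$-cluster has at least $r$ elements.

\emph{Step 1: the clusters of $x$.} Suppose that $[x]_a$ has exactly $r$ elements. By~\eqref{eq:proper}, $r\ge2$. Choose $N$ with $N\cap[x]_a=\{x\}$. Both $f$ and $g$ map $[k]_a$ onto $[x]_a$. By~\eqref{eq:cross}, the pairs $(f(z),g(z))$ for $z\in[k]_a$ thus include $(u,x)$ and $(x,u)$ for all $u\in[x]_a$. So $[k]_a$ has at least $2r-1>r$ elements. Then $\beta_{a,r+1}$ is consistent, hence satisfiable at $x$, a contradiction.

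\emph{Step 2: the other clusters.} Let $\gamma$ be consistent and let $\gamma'$ be a copy of $\gamma$ in fresh atoms. Some clopen valuation makes $\gamma$ true at $x$, hence throughout a small~$N$. Pull it back along $f$ for the atoms of $\gamma$ and along $g$ for those of $\gamma'$. By~\eqref{eq:cross}, $\Box_a(\gamma\vee\gamma')$ is true at $k$, so it is consistent.

By induction on $l$, it follows that for all $a_1,\dots,a_l$ there is a disjunction $\gamma^*$ of copies of $\gamma$ such that $\Box_{a_1}\cdots\Box_{a_l}\gamma^*$ is consistent, and hence satisfiable at $x$. Thus $\gamma$ is satisfiable at every point of the component of $x$. By Step~1, this applies to every $\gamma=\beta_{b,r}$.\qed
\end{proof}

The \emph{cluster graph} has as its vertices the points of the component of $x$ and the pairs $(a,C)$, where $C$ is an $a$-cluster in this component. Its edges join $(a,C)$ to each point of $C$.

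\begin{lemma}[Acyclicity]
\label{lem:tree}
The cluster graph is a tree.
\end{lemma}
\begin{proof}
Suppose that it has a cycle. Follow a shortest path from $x$ to the cycle, continue around the cycle, and stop at the last point before it closes. This gives distinct points $x=x_0,x_1,\dots,x_m$ and agents $a_i$ with $x_{i-1}R_{a_i}x_i$. The vertex $(b,C)$ that follows $x_m$ on the cycle has $x_j\in C$ for some $j<m$. Moreover, $b\ne a:=a_m$, because the two neighbours of $x_m$ on the cycle are distinct. We construct a cover in which this path cannot close.

By~\eqref{eq:proper}, some clopen set $N'$ meets $[x]_a$ and is disjoint from $[x]_b$. Choose a small $N\subseteq\Diamond_aN'\setminus\Diamond_bN'$. Put $N_i:=N$ for $i<m$ and $N_m:=N'$. The sets
\[
V_i:=\Diamond_{a_i}N\setminus N_i\qquad(1\le i\le m)
\]
are thin by Lemma~\ref{lem:small}. The finite set $\{x_1,\dots,x_m\}$ is thin by Lemma~\ref{lem:infinite}. So there are pairwise disjoint clopen sets $U_i\ni x_i$, for $1\le i\le m$, whose union is thin and omits $x$. Corollary~\ref{cor:thin} gives covers $f,g\colon(K,k)\to(F,x)$ avoiding $\bigcup_iU_i\times V_i$.

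Define $\pi_0:=p$ and $\pi_i:=q_i\wedge\Diamond_{a_i}\pi_{i-1}$, and let $P_i:=\pi_i(\{k\},f^{-1}\vec U)$. We show $g(P_i)\subseteq N_i$ by induction on $i$. This is clear for $i=0$. If $i>0$ and $z\in P_i$, then $f(z)\in U_i$, so $g(z)\notin V_i$. By the induction hypothesis, $g(z)\in\Diamond_{a_i}N$. Hence $g(z)\in N_i$.

Since $N'\cap\Diamond_bN=\varnothing$, we conclude that $P_m\cap\Diamond_bP_j=\varnothing$. For $\theta:=\Diamond^m(\pi_m\wedge\Diamond_b\pi_j)$, Lemma~\ref{lem:generic}.\ref{g:neg} now gives $x\notin\theta(\{x\},\vec U)$. But $x_i\in\pi_i(\{x\},\vec U)$ for all $i$ and $x_mR_bx_j$, a contradiction.\qed
\end{proof}

A tree of infinite clusters maps onto any finite connected model. Some care is still needed, because only clopen valuations are available.

\begin{lemma}[Realization]
\label{lem:real}
Every $\Sfive_n$-consistent formula is satisfiable at $x$.
\end{lemma}
\begin{proof}
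Let $\phi$ be true at a point $t$ of a finite epistemic model $T$, taken with the discrete topology. A continuous map $h\colon F\to T$ is \emph{correct on $(a,C)$} iff $h(C)$ is an $a$-cluster of $T$. The set of points $z$ such that $h$ is correct on $(a,[z]_a)$ is a Boolean combination of the sets $\Diamond_ah^{-1}(s)$ for $s\in T$. It is therefore clopen and $a$-saturated.

Let $a_1,a_2,\dots$ list each agent infinitely often. Define closed sets $X_0:=\{x\}$ and $X_i:=\Diamond_{a_i}X_{i-1}$. Let $\mathcal C_i$ consist of the vertices $(a_j,C)$ such that $j\le i$ and $C$ meets $X_{j-1}$. Then $X_i\cup\mathcal C_i$ is connected in the cluster graph, and all clusters in $\mathcal C_i$ are contained in $X_i$. We construct continuous maps $h_i\colon F\to T$ with $h_i(x)=t$ that are correct on $\mathcal C_i$. Let $h_0$ be constant. For $i>0$, write $h:=h_{i-1}$, $X:=X_{i-1}$, and $a:=a_i$.

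First, for each $a$-cluster $C$ meeting $X$, we find a continuous $h^C$ that agrees with $h$ on $X$ and is correct on $(a,C)$. If $(a,C)\in\mathcal C_{i-1}$, take $h$. Otherwise $C\cap X$ is a single point $z$, by Lemma~\ref{lem:tree}. Let $D:=[h(z)]_a$. The closed set $C\setminus h^{-1}(D)$ has a clopen neighbourhood disjoint from $X$. Change the value of $h$ to $h(z)$ there, so that $C$ is mapped into $D$. By Lemma~\ref{lem:infinite}, there are pairwise disjoint clopen sets $W_s$, for $s\in D$, that meet $C$ and are disjoint from $X$. Changing the value to $s$ on each $W_s$ gives $h^C$.

Next, let $O^C$ be the set of points $z$ such that $h^C$ is correct on $(a,[z]_a)$. By compactness, finitely many of these sets cover $X$. Make them disjoint by removing from each its predecessors; they remain clopen and $a$-saturated. Let $h_i$ be $h^C$ on the piece obtained from $O^C$, and $h$ outside all pieces. Then $h_i$ is continuous and correct on every $a$-cluster meeting $X$. It agrees with $h$ on $X$, so it is also correct on $\mathcal C_{i-1}$.

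For large $i$, the set $\mathcal C_i$ contains all clusters of all points within $\fd(\phi)$ steps of~$x$. Pull the valuation of $T$ back along $h_i$. By induction on $\psi$, the points $z$ and $h_i(z)$ agree on $\psi$ whenever $z$ is within $\fd(\phi)-\fd(\psi)$ steps of $x$. Thus $\phi$ is true at~$x$.\qed
\end{proof}

\begin{theorem}[Proper extensions with the \prp{LIP}]
\label{th:gap}
Every logic $\Lgk\supsetneq\Sfive_n$ with the \prp{LIP} contains $\triv a$ for some $a$ or $\inc{ab}$ for some $a\ne b$.
\end{theorem}
\begin{proof}
Otherwise every $\Sfive_n$-consistent formula is $\Lgk$-consistent by Lemma~\ref{lem:real}, so that $\Lgk=\Sfive_n$.\qed
\end{proof}

\begin{example}
For $n\ge2$, let $\Sfive^n$ be the logic of Cartesian products in which $R_a$ may change only the $a$-th coordinate. Products are a familiar source of failures of interpolation~\cite{MarxA98}. Since $\Sfive^n$ contains no $\triv a$ and no $\inc{ab}$, the \prp{LIP} fails for \emph{every} logic $\Lgk$ with $\Sfive_n\subsetneq\Lgk\subseteq\Sfive^n$.
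\end{example}

\begin{theorem}[Classification]
\label{th:class}
For a consistent logic $\Lgk\supseteq\Sfive_n$, the following are equivalent:
\begin{enumerate}
\item\label{c:alip} $\Lgk$ has the \prp{ALIP};
\item\label{c:lip} $\Lgk$ has the \prp{LIP}, and $\inc{ab}\in\Lgk$ implies $\triv a\in\Lgk$ for all $a\ne b$;
\item\label{c:list} $\Lgk=\Sfive_n^B$ for some $B\subseteq A$.
\end{enumerate}
In particular, exactly $2^n$ consistent logics have the \prp{ALIP}.
\end{theorem}
\begin{proof}
Given $B$, let $\phi^-$ result from $\phi$ by erasing the modalities of agents in $B$. Then $\phi\leftrightarrow\phi^-\in\Sfive_n^B$. Together with an induction on derivations, this shows that $\phi\in\Sfive_n^B$ iff $\phi^-\in\Sfive_n$. Hence $\Sfive_n^B$ is consistent and contains $\triv a$ only for $a\in B$, so these $2^n$ logics are distinct.

\ref{c:alip}$\Rightarrow$\ref{c:lip}. This is the observation on inclusion axioms from~\cite{Marx99,Lyon26}. An \prp{ALIP} interpolant of $\Box_bp\to\Box_ap$ has no modalities and no literal except $p$, so it is equivalent to $\bot$, $p$, or $\top$. In the first case, substituting $\top$ for $p$ shows that $\Lgk$ is inconsistent. In the other two, $p\to\Box_ap\in\Lgk$.

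\ref{c:lip}$\Rightarrow$\ref{c:list}. Let $B:=\{a\mid\triv a\in\Lgk\}$, so that $\Sfive_n^B\subseteq\Lgk$. Let $\Lgk'$ consist of the formulas of $\Lgk$ without agents from $B$. If $B=A$, then $\Lgk'$ is classical logic, which has no proper consistent extension closed under substitution. Otherwise $\Lgk'$ is a logic for the agents $A\setminus B$. It has the \prp{LIP}, since an interpolant $\delta$ can be replaced by $\delta^-$, and it contains no $\triv a$ and no $\inc{ab}$. By Theorem~\ref{th:gap}, it is $\Sfive$ for these agents. In both cases, $\phi\in\Lgk$ implies $\phi^-\in\Lgk'\subseteq\Sfive_n$, hence $\phi\in\Sfive_n^B$.

\ref{c:list}$\Rightarrow$\ref{c:alip}. If $\phi\to\psi\in\Sfive_n^B$, then $\phi^-\to\psi^-$ has an \prp{ALIP} interpolant in $\Sfive_n$, by~\cite{BilkovaFK25} or by Theorem~\ref{th:distr} below. It also serves for $\phi\to\psi$ in $\Sfive_n^B$.\qed
\end{proof}

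For two agents, the logics with inclusion axioms can be handled as well.

\begin{theorem}[\prp{LIP} for two agents]
\label{th:two}
Let $A=\{a,b\}$. Exactly seven consistent logics have the \prp{LIP}: the four logics $\Sfive_2^B$ and the three obtained from $\Sfive_2$ by adding $\inc{ab}$, $\inc{ba}$, or both.
\end{theorem}
\begin{proof}
The seven logics are distinguished by the axioms $\triv{}$ and $\inc{}$, as frames with at most two points show. The logics $\Sfive_2^B$ have the \prp{LIP}. So does the logic with both inclusions, which is $\Sfive_1$ with a duplicated modality. For a single inclusion, see Corollary~\ref{cor:inc} below.

Conversely, let $\Lgk$ be consistent with the \prp{LIP}. If it contains no $\triv{}$ or $\inc{}$ axiom, it is $\Sfive_2$. If it contains $\triv a$, $\triv b$, or both inclusions, then one modality can be erased or replaced by the other. The remaining one-agent fragment inherits the \prp{LIP}, and Theorem~\ref{th:class} for $n=1$ shows that $\Lgk$ is on the list. Up to symmetry, the remaining case is $\inc{ab}\in\Lgk$ and $\inc{ba},\triv a\notin\Lgk$. Then $R_a\subseteq R_b$ in all $\Lgk$-spaces, and a generic $(F,x)$ satisfies $\{x\}\subsetneq[x]_a\subsetneq[x]_b$.

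Let $N\ni x$ be clopen. The set $\Diamond_aN\setminus N$ is $a$-thin, hence thin. So Step~1 of Lemma~\ref{lem:infinite} applies, and $[x]_a$ is infinite. The set $Y:=\Diamond_bN\setminus\Diamond_aN$ is $a$-saturated and $b$-thin. Thus the complement of $Y\times Y$ is a bisimulation, and Lemma~\ref{lem:amalg} gives covers $f,g$ such that each $z\in[k]_b$ has $f(z)$ or $g(z)$ in $\Diamond_aN$. We use these covers twice.

First, suppose that $[x]_b$ consists of exactly $r\ge2$ $a$-clusters. Choose $N$ with $\Diamond_aN\cap[x]_b=[x]_a$. As in Step~1, $[k]_b$ contains at least $2r-1$ $a$-clusters. Hence $\beta_{b,r+1}$, with each $p_i$ replaced by $\Diamond_ap_i$, is satisfiable at $k$ and therefore at $x$, a contradiction. Second, for any $r$, choose $N$ on which $\beta_{a,r}$ is true under some clopen valuation. It is then true on $\Diamond_aN$, so $\Box_b(\beta_{a,r}\vee\beta'_{a,r})$ is satisfiable at $k$ as in Step~2, and therefore at $x$. We conclude that $[x]_b$ consists of infinitely many $a$-clusters, all of them infinite.

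Let $\phi$ be consistent with $\Sfive_2+\inc{ab}$. By canonicity, it is true at a point of a model $T$ in which $R_b$ is universal. We may take $T$ finite, by identifying points that have the same valuation on $\Var(\phi)$ and the same set of such valuations in their $a$-clusters. Partition $F$ into $a$-saturated clopen sets $F_D$, one for each $a$-cluster $D$ of $T$, all of which meet $[x]_b$. Each $a$-cluster in $F_D\cap[x]_b$ is sent onto $D$ by some continuous map $F\to D$. Patching finitely many of these maps as in Lemma~\ref{lem:real}, we get a continuous $h\colon F\to T$ that sends every $a$-cluster in $F_D\cap[x]_b$ onto $D$. Its restriction to the component $[x]_b$ is a bounded morphism onto $T$. So $\phi$ is satisfiable in $F$, and $\Lgk=\Sfive_2+\inc{ab}$.\qed
\end{proof}

\section{Interpolation without Polarities}
\label{sect:craig}

The logic of a two-element cluster has the \prp{CIP} but not the \prp{LIP}~\cite{Maksimova82,GabbayM05}. With several agents, such clusters can be arranged in many ways. As a result, Theorems~\ref{th:gap} and~\ref{th:class} depend essentially on the polarity condition.

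\begin{proposition}
\label{prop:craig}
Among the logics that contain no $\triv a$ and no $\inc{ab}$, infinitely many have the \prp{ACIP} if $n=2$, and continuum many do if $n\ge3$.
\end{proposition}
\begin{proof}
Let $H$ be a group generated by elements $s_a$ of order two, for $a\in A$. Write $H_I$ for the subgroup generated by the $s_a$ with $a\in I$, and assume that
\begin{equation}
\label{eq:group}
H_I\cap H_J=H_{I\cap J}\qquad\text{for all }I,J\subseteq A .
\end{equation}
Let $\Lgk(H)$ be the logic of the Kripke frame on $H$ with $[g]_a=\{g,gs_a\}$. It contains no $\triv a$ and no $\inc{ab}$. The formula $\Box_a\phi\vee(\neg\phi\wedge\Diamond_a\phi)$ is true at $g$ iff $\phi$ is true at $gs_a$. By iteration, each word $w$ in the generators of $H_I$ gives a formula $\sigma_wp$, with agents in $I$, that is true at $g$ iff $p$ is true at $gw$. Thus $p\leftrightarrow\sigma_wp\in\Lgk(H)$ iff $w=1$ in $H$, so the logic determines the relations of $H$.

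The truth of $\phi$ at $1$ is a Boolean combination $\phi^\circ$ of the independent statements ``$p$ is true at $g$'' with $p\in\Var(\phi)$ and $g\in H_{\Ag(\phi)}$. Left translations are automorphisms of the frame, so $\phi\in\Lgk(H)$ iff $\phi^\circ$ is a tautology. If $\phi\to\psi\in\Lgk(H)$, take a classical interpolant of $\phi^\circ\to\psi^\circ$. By~\eqref{eq:group}, each statement in it is expressed by some $\sigma_wp$ with a common atom and common agents. Hence $\Lgk(H)$ has the \prp{ACIP}.

For $n=2$, the dihedral groups of order $2m$ with $m\ge2$ satisfy~\eqref{eq:group}. For $n=3$, let $W$ be the free product of three groups of order two. It has continuum many normal subgroups, because there are continuum many non-isomorphic groups generated by three involutions~\cite{Grigorchuk85}. Let $\rho_I$ be the endomorphism of $W$ that fixes $s_a$ for $a\in I$ and sends the other generators to $1$. Put $M_0:=\bigcap_{I\ne A}\ker\rho_I$. The group $W/M_0$ embeds into a product of three infinite dihedral groups, so all its subgroups are finitely generated. Hence every normal subgroup $M$ of $W$ is generated by $M\cap M_0$ and finitely many further elements. The map $M\mapsto M\cap M_0$ is thus countable-to-one, and continuum many normal subgroups $M$ of $W$ lie in~$M_0$.

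For such $M$, each $\rho_I$ descends to $H:=W/M$, and the generators keep order two. If $g\in H_I\cap H_J$, then $g=\rho_I(g)\in\rho_I(H_J)=H_{I\cap J}$. So~\eqref{eq:group} holds. For $n>3$, take the direct product of $H$ with $n-3$ groups of order two.\qed
\end{proof}

\section{Distributed Knowledge}
\label{sect:distr}

The language of distributed knowledge has a box $D_G$ and a diamond $\widehat D_G$ for every non-empty group $G\subseteq A$. They are interpreted in epistemic models by $R_G:=\bigcap_{a\in G}R_a$, and all members of $G$ count as their agents. We identify $\Box_a$ with $D_{\{a\}}$. Murai and Sano~\cite{MuraiS20} proved the \prp{ACIP} over several base logics weaker than $\Sfive$. It is also known over $\Sfive$, where Murai, Liu, and Sano~\cite{MuraiLS26} derive it using analytic cuts. The Lyndon version was posed as a problem in~\cite{BilkovaFK25}. We obtain it from Marx's bisimulation products~\cite{Marx99}, adding dummy points to handle the agents that are not common. This section and the next do not depend on Sects.~\ref{sect:generic}--\ref{sect:craig}.

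Fix $\phi$ and $\psi$, and put $I:=\Ag(\phi)\cap\Ag(\psi)$. A group is \emph{common} iff it is non-empty and equals $G\cap I$ for some $G$ occurring in $\phi$ or $\psi$. A formula is \emph{common} iff all its groups are common and its literals lie in $\Lit(\phi)\cap\Lit(\psi)$. For points $u$ and $v$ of epistemic models, write $u\preceq v$ iff every common formula true at $u$ is true at $v$. Epistemic models form an elementary class and formulas have first-order translations. So we may use compactness and $\omega$-saturated elementary extensions~\cite[Ch.~2]{BlackburnRV01}.

\begin{lemma}[Product construction]
\label{lem:product}
Let $\M$ and $\N$ be disjoint unions of $\omega$-saturated epistemic models. Suppose that $\M,u_0\vDash\phi$, that $\N,v_0\nvDash\psi$, and that $u_0\preceq v_0$.
\begin{enumerate}
\item\label{p:local} Some epistemic model has a point where $\phi$ is true and $\psi$ is false.
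\item\label{p:global} Suppose also that $\phi$ is true throughout $\M$ and that for each $v\in\N$ there is $u\in\M$ with $u\preceq v$. Then that model can be chosen with $\phi$ true throughout.
\end{enumerate}
\end{lemma}
\begin{proof}
The relation $\preceq$ satisfies the back and forth conditions for every common group $G$. Indeed, let $u\preceq v$. If $uR_Gu'$ and a common $\delta$ is true at $u'$, then $\widehat D_G\delta$ is true at $u$, hence at $v$. As such $\delta$ are closed under conjunction, saturation gives $v'$ with $vR_Gv'$ and $u'\preceq v'$. Dually, if $vR_Gv'$ and a common $\delta$ is false at $v'$, then $D_G\delta$ is false at $v$, hence at $u$. As such $\delta$ are closed under disjunction, saturation gives $u'$ with $uR_Gu'$ and $u'\preceq v'$.

Add to both models a dummy point $*$, related only to itself, at which no formula is counted as true. Let $W$ consist of the pairs $(u,v)$ with $u\preceq v$, the pairs $(u,*)$, and the pairs $(*,v)$, where $u\in\M$ and $v\in\N$. Define equivalence relations on $W$ by
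\[
(u,v)R_a(u',v')\iff\bigl(a\notin\Ag(\phi)\text{ or }uR_au'\bigr)\text{ and }\bigl(a\notin\Ag(\psi)\text{ or }vR_av'\bigr).
\]
Choose the valuation at $(u,v)$ so as to satisfy the literals of $\phi$ true at $u$ and the literals of $\neg\psi$ true at $v$. This is possible, since a clash would give a common literal true at $u$ and false at $v$.

We claim that every subformula of $\phi$ true at $u$ is true at each $(u,v)\in W$. Only the modal steps of the induction need comment. Let $G$ occur in $\phi$. Then $(u,v)R_G(u',v')$ implies $uR_Gu'$, which settles $D_G$. For $\widehat D_G$, given $uR_Gu'$, we need a point $(u',v')\in W$ that is $R_G$-related to $(u,v)$. If $v=*$ or $G\cap I=\varnothing$, take $v':=*$. Otherwise use the forth condition for $G\cap I$. Symmetrically, every subformula of $\neg\psi$ true at $v$ is true at each $(u,v)\in W$. Thus $(u_0,v_0)$ is as required in~\ref{p:local}.

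For~\ref{p:global}, omit the pairs $(*,v)$ from $W$. Starting from the remaining points, they were needed only to lift a step $vR_Gv'$ with $G$ occurring in $\psi$ and $G\cap I=\varnothing$. Any pair $(u',v')$ with $u'\preceq v'$ now serves that purpose. All first coordinates lie in~$\M$, so $\phi$ is true everywhere.\qed
\end{proof}

\begin{theorem}[\prp{ALIP} for distributed knowledge]
\label{th:distr}
If $\phi\to\psi$ is valid in epistemic models, then it has a common interpolant. In particular, $\Sfive_n$ with distributed knowledge has the \prp{ALIP}.
\end{theorem}
\begin{proof}
Let $\Theta$ be the set of common $\delta$ such that $\phi\to\delta$ is valid. If there is no common interpolant, then by compactness $\Theta\cup\{\neg\psi\}$ is true at a point $v_0$ of an $\omega$-saturated model. No finite disjunction of common formulas false at $v_0$ belongs to $\Theta$. By compactness again, some point $u_0$ of an $\omega$-saturated model satisfies $\phi$ and falsifies all common formulas false at $v_0$. Then $u_0\preceq v_0$, and Lemma~\ref{lem:product}.\ref{p:local} refutes $\phi\to\psi$.\qed
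\end{proof}

If $\phi$ and $\psi$ contain only singleton groups, then so does every common formula. The theorem therefore includes the \prp{ALIP} for $\Sfive_n$. It also gives the following known fact (see~\cite{Lyon26}), which we used in Theorem~\ref{th:two}.

\begin{corollary}
\label{cor:inc}
The logic $\Sfive_2+\inc{ab}$ has the \prp{LIP}.
\end{corollary}
\begin{proof}
By canonicity, it is the logic of epistemic models with $R_a\subseteq R_b$. Reading $\Box_a$ as $D_{\{a,b\}}$ identifies it with the set of valid formulas over the groups $\{b\}$ and $\{a,b\}$. For such formulas, every common group is again one of these two.\qed
\end{proof}

\section{Deductive Interpolation}
\label{sect:deductive}

Write $\phi\vdash\psi$ iff $\psi$ is true throughout every epistemic model throughout which $\phi$ is true. For $\Sfive_n^B$, we admit only models in which $R_a$ is the identity for all $a\in B$. By canonicity, this is the global consequence relation of $\Sfive_n^B$. The \emph{deductive} \prp{ALIP} results from the \prp{ALIP} by replacing each of the three implications by~$\vdash$.

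As pointed out in~\cite{BilkovaFK25}, the usual passage from implications to $\vdash$ loses control of the agents, because the deduction theorem adds modalities to the antecedent. The second part of Lemma~\ref{lem:product} avoids this passage. Arguments of this type are familiar from interpolation for description logic ontologies~\cite{KonevLWW09}.

\begin{theorem}[Deductive \prp{ALIP}]
\label{th:deductive}
The deductive \prp{ALIP} holds for $\Sfive_n$ with distributed knowledge and for each $\Sfive_n^B$, including $\Sfive_n$ itself.
\end{theorem}
\begin{proof}
Consider distributed knowledge first. Let $\phi\vdash\psi$, and let $\Theta$ be the set of common $\delta$ with $\phi\vdash\delta$. Suppose that $\delta\vdash\psi$ for no $\delta\in\Theta$. By compactness, there is an $\omega$-saturated model $\N$ in which $\Theta$ is true everywhere and $\psi$ is false at some $v_0$.

Let $v\in\N$. No finite disjunction of common formulas false at $v$ belongs to~$\Theta$. By compactness, there is an $\omega$-saturated model $\M_v$ in which $\phi$ is true everywhere and which has a point $u_v\preceq v$. Let $\M$ be the disjoint union of the models $\M_v$. Lemma~\ref{lem:product}.\ref{p:global}, with $u_0:=u_{v_0}$, contradicts $\phi\vdash\psi$.

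So a common deductive interpolant exists. For singleton groups, this proves the claim for $\Sfive_n$. Finally, $\phi\vdash\psi$ holds for $\Sfive_n^B$ iff it holds for $\Sfive_n$ after erasing the modalities of $B$. An interpolant of the erased formulas serves for the original ones.\qed
\end{proof}

Together with Theorem~\ref{th:class}, this shows that above $\Sfive_n$ the \prp{ALIP} implies its deductive version.

\section{Conclusion and Future Work}

We have classified the normal extensions of $\Sfive_n$ with the \prp{ALIP}. The consistent ones only trivialize some agents and leave the others entirely unrelated. Without the polarity condition, there are infinitely many extensions with agent interpolation as soon as $n\ge2$. We have also established the \prp{ALIP} and its deductive version for $\Sfive$-based distributed knowledge.

For $n\ge3$, we do not know the full list of extensions with the \prp{LIP}. Theorems~\ref{th:gap} and~\ref{th:two} suggest that every consistent one is axiomatized by formulas $\triv a$ and $\inc{ab}$. The obstacle is that, in the presence of inclusions, the sets $\Diamond_aN\setminus N$ need not be thin. Our proofs for distributed knowledge are semantic and give no bound on the size of interpolants. Finding such bounds is another natural direction.

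\end{document}
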